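\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\D}{\mathbb D}
\newcommand{\MSE}{\mathcal E_{N,T}(f)}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Long-Horizon Error Rates for Array-RQMC Metropolis--Hastings on Student-$t$ Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
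\maketitle

\begin{abstract}
This paper asks how far the fixed-horizon rate $N^{-4/3}$ of Du, Dick, Pan and Zhu for one-dimensional Array-RQMC Metropolis--Hastings extends to long runs. We take a Student-$t_\nu$ target and random-walk increments that are Student-$t_\eta$ with $\eta\ge1$, or Gaussian ($\eta=\infty$), and assume $\nu>\min(\eta,2)$. The $N$ chains are sorted in natural order, driven by scrambled nets of fixed quality, and averaged over $L$ steps after a burn-in of at most $L$ steps. The test function has bounded variation and a tail limit different from its stationary mean, as every half-line indicator does. For all horizons of at least $N$ steps and every admissible choice of nets, we prove that the sampling mean squared error is
\[
 N^{-2+2/\min(\kappa,3)+o(1)}L^{-1},\qquad
 \kappa=\frac{\nu+\min(\nu,\eta)}{\min(\eta,2)}.
\]
With Gaussian increments, the bound $\mathcal O(N^{-4/3}L^{-1})$ holds if and only if $\nu\ge3$. For $2<\nu<3$ the error stalls at $N^{-2}$, up to logarithms, throughout $N^{2/3}\le L\le N^{2/\nu}$. Heavier proposal tails can make the rate worse. For the $t_3$ target, the bound $\mathcal O(N^{-4/3}L^{-1})$ fails exactly when $3/2\le\eta\le3$, and the exponent of $N$ drops to $6/5$ at $\eta=2$.
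\end{abstract}

\section{Introduction}

Markov chain Monte Carlo estimates an expectation $\Pi(f)$ by averaging $f$ along a chain with invariant law $\Pi$, most often a Metropolis--Hastings (MH) chain. If the asymptotic variance is finite and positive, $N$ independent chains averaged over $L$ steps have variance of order $N^{-1}L^{-1}$. Randomized quasi-Monte Carlo (RQMC) tries to do better by spreading the driving uniforms more evenly, either along one trajectory \citep{OT05} or across a population of chains.

The population approach is Array-RQMC. At each step the chains are sorted and paired by rank with the points of a newly randomized low-discrepancy set. \citet{LLT08} obtained variance $\mathcal O(N^{-3/2})$ for a stratified version with scalar inversion transitions, and \citet{GC15} obtained $o(N^{-1})$ under Hilbert sorting; \citet{HO26} review these results. \citet{G25} proved a time-uniform almost sure bound for sequential QMC in a scalar linear Gaussian model. The work closest to ours is \citet{DDPZ26}, who handled the accept--reject step. For one-dimensional MH, bounded-variation tests and a fixed horizon $T$, they proved a sampling mean squared error (MSE) of $\mathcal O_T(N^{-4/3})$. They verified their conditions for every Student-$t$ target with Gaussian or Student-$t$ increments, with constants that do not depend on the degrees of freedom.

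Their constant grows with $T$, and they left open the joint rate in $(N,T)$ for random-walk chains on the line. The natural candidate is $N^{-4/3}L^{-1}$. They proved this rate under a contraction condition, showed that random-walk chains violate the condition, and reported numerical results consistent with the rate for a Gaussian mixture. The question matters most for heavy-tailed targets, where slow mixing forces long runs.

We answer it for Student-$t_\nu$ targets with Student-$t_\eta$ or Gaussian increments, in the range $1\le\eta\le\infty$ and $\nu>\alpha:=\min(\eta,2)$, when at most half of the run is discarded. The upper bounds hold for all bounded-variation tests. The lower bounds hold for those with a tail limit different from $\Pi(f)$, and for every net allowed by \citet{DDPZ26}. The long-horizon exponent of $N$ is $2-2/\min(\kappa,3)$, where $\kappa=\{\nu+\min(\nu,\eta)\}/\alpha$. It takes every value in $(1,4/3]$, although the fixed-horizon bound is the same for all these chains. Apart from the single pair $(\nu,\eta)=(4,2)$, we determine exactly when the bound $\mathcal O(N^{-4/3}L^{-1})$ holds. The $t_3$ example of \citet{DDPZ26} with Gaussian increments lies on the boundary of this region. Infinite-variance proposals are an established way to speed up convergence on such targets \citep{JR07}, yet they can lower the Array-RQMC exponent.

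The index $\kappa$ has an informal explanation. A particle at distance $x$ takes about $x^\alpha$ steps to return. A unit move therefore changes its expected future contribution by about $x^{\alpha-1}$, and a jump of length $x$ changes it by about $x^\alpha$. These moves have frequencies $x^{-\nu}$ and $x^{-\nu-\eta}$. A net cannot balance moves that occur only about once per step in the whole array. Such moves have effects as large as $N^{1/\kappa}$, against $N^{1/3}$ for the acceptance noise of all other particles.

We start from the innovation identity of \citet{DDPZ26}. The integrands in it are discontinuous, depend on the random array, and are not bounded uniformly in $T$. Upper bounds for a fixed unbounded discontinuous integrand are known under derivative growth conditions \citep{He17,Liu24}. Here the required regularity must first be derived from the MH kernel. The lower bounds must also allow for nets whose gain coefficients vanish at some fine scales.

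Section~\ref{sec:background} recalls the variance formula for scrambled nets. Section~\ref{sec:main} gives the algorithm and the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} lists what remains open. The appendices prove the supporting lemmas, the upper bounds and the lower bounds, in that order.

\section{Background and scrambled nets}\label{sec:background}

\subsection{Notation}
Write $\br z=\max(1,|z|)$, $D_\xi h(z)=h(z+\xi)-h(z)$ and $\D=\{1,2,4,\ldots\}$. The total variation of $h$ on an interval $I$ is $V_I(h)$, and $\mathrm{BV}(\mathbb R)$ consists of the pointwise defined functions with $V_{\mathbb R}(h)<\infty$. The symbol $\|\cdot\|_2$ denotes the Lebesgue $L^2$ norm on the unit interval or cube. Positive constants $c,C$ may depend on the target, proposal, initial state, test function and net parameters $b,t$. They never depend on $N$, the horizon, the burn-in, the step or the particular nets. We write $A\asymp B$ if $cB\le A\le CB$.

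\subsection{Nets and gain coefficients}
A $(t,m,3)$-net in base $b$ has $N=b^m$ points in $[0,1)^3$, of which $b^t$ lie in each base-$b$ elementary box of volume $b^{t-m}$. A smaller elementary box thus holds at most $b^t$ points. Let $d_r(i,i')$ be the number of leading digits shared by points $i$ and $i'$ in coordinate $r$.

Nested uniform scrambling acts independently on the coordinates and produces uniform points $\bm Y_0,\ldots,\bm Y_{N-1}$. Two values sharing exactly $d$ leading digits receive $d$ common uniform digits, then a uniform pair of distinct digits, and then independent uniform digits.

Let $E_k$ average a function over the elementary intervals of length $b^{-k}$, and put $\Delta_0=E_0$ and $\Delta_k=E_k-E_{k-1}$. A superscript $v$, $u$ or $w$ names the coordinate, and $\Delta_{\bm k}=\Delta^v_{k_1}\Delta^u_{k_2}\Delta^w_{k_3}$. For $g\in L^2([0,1)^3)$, \citet{O97} proved
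\begin{equation}\label{eq:owen}
 \cV(g):=\operatorname{Var}\sum_i g(\bm Y_i)
 =N\sum_{\bm k\ne\bm0}\Gamma_{\bm k}\|\Delta_{\bm k}g\|_2^2,
 \qquad
 \Gamma_{\bm k}=\frac1N\sum_{i,i'}\prod_{r=1}^3\zeta\bigl(k_r,d_r(i,i')\bigr).
\end{equation}
Here $\zeta(k,d)$ equals $1$ for $d\ge k$, $-1/(b-1)$ for $d=k-1$, and $0$ otherwise. Moreover \citep{O98,PO23},
\begin{equation}\label{eq:gain}
 0\le\Gamma_{\bm k}\le\Gamma:=b^t\Bigl(\frac{b+1}{b-1}\Bigr)^3,
 \qquad \Gamma_{\bm k}=0\quad\text{if }0<k_1+k_2+k_3\le m-t.
\end{equation}
In particular, $\cV^{1/2}$ is a seminorm and $\cV(g)\le\Gamma N\|g\|_2^2$.

\section{Array-RQMC MH and long-horizon results}\label{sec:main}

\subsection{The Array-RQMC-MH algorithm}

\begin{assumption}[Target and proposal]\label{ass:model}
The target $\Pi$ has density $\pi(z)\propto(\nu+z^2)^{-(\nu+1)/2}$. The increment density $q$ is either centered Student-$t_\eta$ with scale $\sigma>0$ and $1\le\eta<\infty$, or $\mathcal N(0,\sigma^2)$, in which case $\eta=\infty$. We require $\nu>\alpha:=\min(\eta,2)$.
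\end{assumption}

\begin{assumption}[Point sets]\label{ass:points}
The integers $b\ge2$ and $t\ge0$ are fixed, and $N=b^m$ with $m\ge\max(t,1)$. Each step uses an independent nested uniform scramble of a deterministic $(t,m,3)$-net in base $b$ whose first coordinate has one point in every interval $[i/N,(i+1)/N)$.
\end{assumption}

The second assumption is the point-set condition of \citet{DDPZ26}, and it includes scrambled Sobol' points. Let $\xi(u)$ be the quantile function of $q$, write $q(J)=\int_Jq$, and set
\[
 a(z,\xi)=\min\{1,\pi(z+\xi)/\pi(z)\}.
\]
All particles start at a deterministic $x_0$. Before step $s$ they are sorted increasingly, and $Z(v)=Z_{s-1}(v)$ denotes the state of rank $\lfloor Nv\rfloor$. Each scrambled point $(v,u,w)$ then produces the new particle
\begin{equation}\label{eq:update}
 z+\xi\,\one\{w\le a(z,\xi)\},\qquad z=Z(v),\quad\xi=\xi(u).
\end{equation}
We use this substitution to regard any function of $(z,\xi,w)$ as a function on the cube.

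\subsection{Finite-horizon target and sampling error}
Let $\sP$ be the MH kernel, $\Pi_s=\sP^s(x_0,\cdot)$, and $\widehat\Pi_s$ the empirical law of the particles after step $s$. Each scrambled point is uniform, so the conditional mean of $\widehat\Pi_s$ is $\widehat\Pi_{s-1}\sP$ and $\E\widehat\Pi_s=\Pi_s$. For $0\le T_0<T$ and $L=T-T_0$, define
\[
 \widehat\mu_{N,T}(f)=\frac1L\sum_{s=T_0+1}^T\widehat\Pi_s(f),\qquad
 \mu_T(f)=\frac1L\sum_{s=T_0+1}^T\Pi_s(f).
\]
We study the sampling MSE $\MSE=\E\{\widehat\mu_{N,T}(f)-\mu_T(f)\}^2$. The MSE relative to $\Pi(f)$ adds a squared bias to this, so our lower bounds apply to it as well.

For bounded $f$, define the propagated tests by
\begin{equation}\label{eq:G}
 G_{T+1}=0,\qquad G_s=f\,\one\{s>T_0\}+\sP G_{s+1}.
\end{equation}
By telescoping, $L\{\widehat\mu_{N,T}(f)-\mu_T(f)\}$ is the sum of the martingale differences $\widehat\Pi_s(G_s)-\widehat\Pi_{s-1}(\sP G_s)$. Functions of $Z(v)$ alone are integrated exactly. This gives the innovation identity of \citet{DDPZ26} in the form
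\begin{equation}\label{eq:innovation}
 \MSE=\frac1{N^2L^2}\sum_{s=1}^T\E\,\cV(g_s),\qquad
 g_s=D_\xi G_s(z)\,\one\{w\le a(z,\xi)\},
\end{equation}
where $\cV$ is computed conditionally on the old array.

\subsection{Long-horizon theorems}
Define
\[
 \kappa=\frac{\nu+\min(\nu,\eta)}{\alpha},
\]
which exceeds $2$ under Assumption~\ref{ass:model}. The lower bounds require
\begin{equation}\label{eq:tail}
 f(+\infty)\ne\Pi(f)\quad\text{or}\quad f(-\infty)\ne\Pi(f).
\end{equation}
Every nonconstant bounded monotone test satisfies \eqref{eq:tail}.

\begin{theorem}[Long-horizon exponent]\label{thm:exponent}
Let Assumptions~\ref{ass:model} and~\ref{ass:points} hold, with $f\in\mathrm{BV}(\mathbb R)$ and $T_0\le T/2$.
\begin{enumerate}
\item[(i)] If $2\le\gamma\le3$ and $\gamma<\kappa$, then $\MSE\le C_\gamma N^{-2+2/\gamma}L^{-1}$ for all $N$ and $T$.
\item[(ii)] If \eqref{eq:tail} holds, then for all sufficiently large $N$ and all $T\ge N$,
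\[
 \MSE\ge c\bigl(N^{-4/3}+N^{-2+2/\kappa}\bigr)L^{-1},
\]
except that the second term is divided by $(\log N)^2$ when $\eta=2$.
\end{enumerate}
Under \eqref{eq:tail}, therefore, $L\,\MSE=N^{-2+2/\min(\kappa,3)+o(1)}$, uniformly over $T\ge N$ and over the nets.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:general} and~\ref{app:finish}.
\end{proof}

The next result also treats the critical case $\kappa=3$.

\begin{theorem}[Range of validity of the $4/3$ rate]\label{thm:criterion}
In the setting of Theorem~\ref{thm:exponent}, suppose that
\begin{equation}\label{eq:criterion}
 \nu+\eta>3\alpha\qquad\text{and}\qquad 2\nu\ge3\alpha.
\end{equation}
Then $\MSE\le CN^{-4/3}L^{-1}$ for all $N$ and $T$. Conversely, if \eqref{eq:criterion} fails, $(\nu,\eta)\ne(4,2)$ and \eqref{eq:tail} holds, then $\MSE\ge cN^{-4/3}L^{-1}\log N$ for all sufficiently large $N$ and all $T\ge N$.
\end{theorem}
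\begin{proof}
See Appendices~\ref{app:refined} and~\ref{app:finish}.
\end{proof}

\subsection{Gaussian specialization}
For Gaussian increments, we can follow the error from short horizons to long ones.

\begin{theorem}[Joint rate for Gaussian proposals]\label{thm:gaussian}
In the setting of Theorem~\ref{thm:exponent}, let $\eta=\infty$, so that $\nu>2$. For all $N$ and $T$,
\[
 \MSE\le C\left[\frac{N^{-4/3}}L+\frac1{N^2}\min\Bigl\{(\log N)^2,\frac{N^{2/\nu}}L\Bigr\}\right].
\]
If \eqref{eq:tail} holds and $\min(N,T)$ is sufficiently large, then
\[
 \MSE\ge c\left[\frac{N^{-4/3}}L+\frac1{N^2}\min\Bigl\{\frac1{\log N},\frac{N^{2/\nu}}L\Bigr\}\right].
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:refined} and~\ref{app:finish}.
\end{proof}

\begin{remark}[Independent chains]
For $\gamma=2$, the proof of Theorem~\ref{thm:exponent}(i) needs only $\cV(g)\le\Gamma N\|g\|_2^2$. It therefore gives sampling MSE $\mathcal O(N^{-1}L^{-1})$ for independent chains whenever Assumption~\ref{ass:model} holds. The threshold $\kappa=3$ lies inside the range where ordinary Monte Carlo has its usual rate.
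\end{remark}

\subsection{Particle counts and propagated tests}
Three lemmas replace the global variation estimate of the fixed-horizon theory. They use the return-time scale $\phi$ and a logarithmic factor $\Lambda_x$:
\[
 \phi(z)=\begin{cases}\br z^\alpha,&\eta\ne2,\\ \br z^2/\log(e\br z),&\eta=2,\end{cases}
 \qquad
 \Lambda_x=\begin{cases}1,&\eta>2,\\ \log(ex),&\eta\le2.\end{cases}
\]
The setting is that of Theorem~\ref{thm:exponent}, and the proofs are in Appendix~\ref{app:lemmas}.

\begin{lemma}[Particle counts]\label{lem:counts}
For every Borel set $B$,
\[
 \operatorname{Var}\widehat\Pi_s(B)\le\Gamma\,\Pi_s(B)/N,\qquad
 \Pi_s(B)\le\one_B(x_0)+C\,\Pi(B).
\]
Also, $\Pi_s(B)\ge c\,\Pi(B)$ if $B\subset\{\phi\le cs\}$. If $\eta=\infty$, $s\le T$ and $x\ge|x_0|$, then
\[
 \Pi_s\{|z|\ge x\}\le2\exp\{-(x-|x_0|)^2/(2\sigma^2T)\}.
\]
\end{lemma}

\begin{lemma}[Tail profile]\label{lem:profile}
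We have $|G_s(z)-G_s(0)|\le C\phi(z)$. There are constants $\beta_+,\beta_-$, not both zero under \eqref{eq:tail}, with the following property. For every $\eps>0$ there is $C_\eps$ such that
\[
 |G_s(\pm z)-G_s(0)-\beta_\pm\phi(z)|\le\eps\phi(z)
\]
whenever $z\ge C_\eps$, $T\ge C_\eps\phi(z)$ and $T/2<s\le3T/4$.
\end{lemma}

\begin{lemma}[Multiscale regularity]\label{lem:regularity}
For each $s\le T$ and $x\in\D$ there is a decomposition
\[
 G_s=G_s(0)+W_0+S_x\quad\text{on }[-4x,4x],\qquad S_x=\sum_{r\in\D,\ r\le x}W_r,
\]
in which
\begin{equation}\label{eq:pieces}
 \|W_0\|_\infty\le C\Lambda_x,\qquad
 \|W_r^{(j)}\|_\infty\le C\Lambda_x\phi(r)r^{-j}\quad(r\ge1,\ j=0,1,2).
\end{equation}
On every unit interval in $[-4x,4x]$, the variations of $G_s$ and $W_0$ are at most $Cx^\alpha$. If $\eta>2$, they are at most $Cx$.
\end{lemma}

For $\eta>2$, summing \eqref{eq:pieces} gives
\begin{equation}\label{eq:S}
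 \|S_x'\|_\infty\le Cx,\qquad\|S_x''\|_\infty\le C\log(ex).
\end{equation}

\section{Examples}\label{sec:examples}
In this section $f$ is the indicator of a half-line and $T_0\le T/2$. All statements follow from the theorems; no simulation is involved.

\subsection{The Student-$t_3$ target}
Table~\ref{tab:t3} fixes $\nu=3$ and varies the proposal. Both Cauchy and Gaussian increments retain the rate $N^{-4/3}L^{-1}$, while an interval of proposals between them does not.

\begin{table}[htbp]
\centering
\caption{Long-horizon behavior for the $t_3$ target. The exponent is the limit of $-\log\{L\,\MSE\}/\log N$ as $N\to\infty$ with $T\ge N$.}
\label{tab:t3}
\begin{tabular}{@{}lccc@{}}
\toprule
Proposal & $\kappa$ & Exponent & Bound $\mathcal O(N^{-4/3}L^{-1})$\\
\midrule
$1\le\eta<3/2$ & $1+3/\eta$ & $4/3$ & holds\\
$3/2\le\eta<2$ & $1+3/\eta$ & $6/(3+\eta)$ & fails\\
$\eta=2$ & $5/2$ & $6/5$ & fails\\
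$2<\eta\le3$ & $(3+\eta)/2$ & $(2+2\eta)/(3+\eta)$ & fails\\
$3<\eta\le\infty$ & $3$ & $4/3$ & holds\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Targets with $2<\nu<3$}
With Gaussian increments, Theorem~\ref{thm:gaussian} gives three regimes for large $N$:
\[
\begin{aligned}
 \MSE&\asymp N^{-4/3}L^{-1}, && C\le L\le N^{2/3}/(\log N)^2,\\
 \MSE&=N^{-2+o(1)}, && N^{2/3}\le L\le N^{2/\nu},\\
 \MSE&\asymp N^{-2+2/\nu}L^{-1}, && L\ge N^{2/\nu}\log N.
\end{aligned}
\]
In the middle regime, lengthening the run by a power of $N$ reduces the sampling error by at most a power of $\log N$. In the last, the exponent of $N$ tends to the Monte Carlo value $1$ as $\nu\downarrow2$. Cauchy increments satisfy \eqref{eq:criterion} for every $\nu>2$, so they restore the rate $N^{-4/3}L^{-1}$ for all these targets.

\section{Discussion and conclusions}\label{sec:discussion}
For the Student-$t$ chains studied here, the horizon dependence in the bound of \citet{DDPZ26} cannot in general be replaced by $L^{-1}$. When $\kappa<3$, the loss is a power of $N$ and no admissible net avoids it. The proposal tail should therefore be chosen with \eqref{eq:criterion} in mind, as well as with regard to the mixing of a single chain.

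Some cases remain open. At $(\nu,\eta)=(4,2)$ we identify the exponent $4/3$ but do not decide whether a subpolynomial factor is lost. For finite $\eta$ outside \eqref{eq:criterion}, the bounds match only up to $N^{o(1)}$. We have not treated $\eta<1$, $\nu\le\alpha$, unbounded tests or multidimensional states. Finally, the lower bounds concern the update \eqref{eq:update} with scrambled nets. A coupling that uses the bulk of the population to offset the moves of its extreme particles might do better.

\appendix

\section{Proofs of the supporting lemmas}\label{app:lemmas}
On $[1,\infty)$, the ratio $\phi(x)/x$ is nondecreasing and $\phi(x)/x^\alpha$ is nonincreasing. The explicit form of $q$ gives $q(\xi)\le C\br\xi^{-1-\alpha}$ and, for $x\ge1$,
\begin{equation}\label{eq:q}
 \int_{|\xi|\le x}\xi^2q\dd\xi\asymp\frac{x^2}{\phi(x)},\qquad
 \int_{|\xi|>x}q\dd\xi\le\frac C{\phi(x)},\qquad
 \int_{|\xi|\le x}\phi q\dd\xi\le C\Lambda_x.
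\end{equation}
Only moves that increase $|z|$ can be rejected, and $|(\log\pi)'(z)|\le C/\br z$. Together with $\pi(z)\asymp\br z^{-\nu-1}$, this gives
\begin{equation}\label{eq:a}
 1-a(z,\xi)\le\frac{C|\xi|}{\br z},\qquad
 e^{-C|\xi|}\le a(z,\xi)\le C\Bigl(\frac{\br z}{\br{z+\xi}}\Bigr)^{\nu+1}.
\end{equation}
Hence $\bar a(z):=\int a(z,\xi)q(\xi)\dd\xi\ge c$. With $H_*(z)=\br z^{\alpha+1/2}$, we also have
\begin{equation}\label{eq:far}
 a(z,\xi)h(z+\xi)\le Ch(z)\qquad\text{for }h\in\{\phi,H_*\}.
\end{equation}
Write $\cA=\sP-I$, so that $\cA h(z)=\int D_\xi h(z)\,a(z,\xi)q(\xi)\dd\xi$. Since $G_s$ is a sum of consecutive terms $\sP^jf$,
\begin{equation}\label{eq:AG}
 \|\cA G_s\|_\infty\le2\|f\|_\infty.
\end{equation}

\subsection{Drift and regeneration}
Power functions were used as drift functions for these chains by \citet{JR07}. We need the limits of the drifts in each tail separately. Put $H_+=\phi\one_{(0,\infty)}$ and $H_-=\phi-H_+$.

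\begin{lemma}[Limiting drifts]\label{lem:drift}
For $h\in\{\phi,H_*\}$, the ratio $\phi\,\cA h/h$ has a negative limit as $|z|\to\infty$. The functions $\cA H_\pm$ are bounded, and there are $c_1>c_2\ge0$ such that $\cA H_\pm$ tends to $-c_1$ at $\pm\infty$ and to $c_2$ at $\mp\infty$.
\end{lemma}
\begin{proof}
Local boundedness follows from \eqref{eq:far}. By symmetry it suffices to let $z\to+\infty$. Let $p=\alpha$ for $h=\phi$ and $p=\alpha+1/2$ for $h=H_*$.

Suppose $\eta\ge2$. For fixed small $\eps>0$ we have $\phi(z)q\{|\xi|>\eps z\}\to0$. By \eqref{eq:far}, these increments are negligible, and $\cA H_-(z)\to c_2:=0$. For $|\xi|\le\eps z$,
\[
 1-a(z,\xi)=(\nu+1)\max(\xi,0)z^{-1}\{1+\mathcal O(\eps)+o(1)\}.
\]
Also $zh'/h\to p$ and $z^2h''/h\to p(p-1)$. Taylor's formula and the symmetry of $q$ give
\[
 \int_{|\xi|\le\eps z}D_\xi h(z)\,aq\dd\xi
 =\frac{h(z)}{z^2}\Bigl\{\frac p2(p-2-\nu)+\mathcal O(\eps)+o(1)\Bigr\}\int_{|\xi|\le\eps z}\xi^2q\dd\xi.
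\]
The last integral times $\phi(z)/z^2$ has a positive limit independent of $\eps$, and $p<2+\nu$. Letting $\eps\to0$ proves the first assertion.

Suppose $\eta<2$, so that $q(\xi)\sim c_q|\xi|^{-1-\eta}$. Substitute $z+\xi=zy$. For $|y-1|\le1/2$, adding the contributions of $\xi$ and $-\xi$ leaves an integrand bounded by $C|y-1|^{1-\eta}$, by \eqref{eq:a}. Elsewhere \eqref{eq:far} gives the bound $C|y-1|^{-1-\eta}$. Dominated convergence yields
\[
\begin{aligned}
 \frac{\phi(z)\cA h(z)}{h(z)}
 &\to c_q\,\mathrm{p.v.}\!\int\frac{(|y|^p-1)\min(1,|y|^{-\nu-1})}{|y-1|^{1+\eta}}\dd y\\
 &=-c_q\int_{-1}^1\frac{(1-|y|^p)(1-|y|^{\nu+\eta-p})}{(1-y)^{1+\eta}}\dd y<0.
\end{aligned}
\]
The equality uses $y\mapsto1/y$ on $|y|>1$. The same scaling shows that $\cA H_-(z)$ has a finite limit $c_2\ge0$.

In both cases $\cA H_+=\cA\phi-\cA H_-$ tends to a limit $-c_1<-c_2$.
\end{proof}

We now use the splitting of \citet{N78}, as in the bounds of \citet{GM96} for Poisson's equation. Let $\lambda$ be the uniform law on $[-1,1]$. Then $\sP(z,\cdot)\ge\varsigma(z)\lambda$, where
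\[
 \varsigma(z)=\min_{|y|\le1}q(y-z)a(z,y-z)
\]
is positive and continuous. Realize one chain $(X_j)$ by drawing $X_{j+1}$ from $\lambda$ with probability $\varsigma(X_j)$, and from the residual kernel otherwise. Let $X_\tau$ be the first state drawn from $\lambda$, and put
\[
 \sR h(z)=\E_z\sum_{j=0}^{\tau-1}h(X_j).
\]
Since $\sR\varsigma\le1$, the function $\sR\one_K$ is bounded for every compact $K$. If $H,h\ge0$ and $\cA H\le-h+C\one_K$, optional stopping therefore gives $\sR h\le H+C'$. Apply this with $H=\phi$ and with $H=H_*$. As $H_*/\phi$ increases with $|z|$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:R}
 \sR1\le C\phi,\qquad
 \sR\one_{\{|\cdot|>M\br z\}}(z)\le CM^{-1/2}\phi(z)\quad(M\ge1).
\end{equation}

Next, $\sP(z,\cdot)\le\{1-\bar a(z)\}\delta_z+\|q\|_\infty\Pi/\pi(z)$. Iteration and invariance of $\Pi$ give
\begin{equation}\label{eq:domination}
 \sP^j(z,\cdot)\le\delta_z+C_z\Pi\qquad(j\ge0).
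\end{equation}
For bounded $h$, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
 h-\lambda(h)=-\sR\cA h.
\end{equation}
It also holds for $h=H_\pm$. Indeed, $\cA H_\pm$ is bounded, and \eqref{eq:domination} with $\Pi(\phi)<\infty$ makes $\phi(X_j)$ uniformly integrable, so $\E_z[\phi(X_j);\tau>j]\to0$.

An irreducible aperiodic chain with invariant law $\Pi$ converges to $\Pi$ in total variation from $\Pi$-almost every state \citep[Theorem~4]{RR04}. Thus $\eps_k:=\sup_{j\ge k/2}\|\lambda\sP^j-\Pi\|_{\rm TV}\to0$. Conditioning on $\tau$ and applying Markov's inequality to \eqref{eq:R}, we obtain
\begin{equation}\label{eq:mixing}
 \|\sP^k(z,\cdot)-\Pi\|_{\rm TV}\le C\phi(z)/k+\eps_k.
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:counts} and~\ref{lem:profile}}
\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Identity \eqref{eq:innovation} holds for any burn-in. Apply it with $f=\one_B$, $T=s$ and $T_0=s-1$, so that $G_j=\sP^{s-j}\one_B$. Subtracting from $g_j$ its mean given $v$ does not change $\cV(g_j)$. Hence
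\[
 \E\cV(g_j)\le\Gamma N\bigl\{\Pi_j(G_j^2)-\Pi_{j-1}((\sP G_j)^2)\bigr\}.
\]
The sum over $j$ telescopes to at most $\Gamma N\Pi_s(B)$, which proves the variance bound.

The upper bound on $\Pi_s$ is \eqref{eq:domination}. For the lower bound, $\Pi_s\ge\varsigma(x_0)\lambda\sP^{s-1}$. By reversibility, $\lambda\sP^{s-1}$ has $\Pi$-density $\sP^{s-1}h$, where $h=\mathrm d\lambda/\mathrm d\Pi$ is bounded. By \eqref{eq:mixing}, this density is at least $1/2$ on $\{\phi\le cs\}$ for small $c$; note that this set is empty unless $s\ge1/c$.

For Gaussian increments let $H(z)=\cosh(\theta z)$. Rejection suppresses only moves that increase $H$, so $\sP H\le e^{\sigma^2\theta^2/2}H$. Markov's inequality with $\theta=(x-|x_0|)/(\sigma^2T)$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
The growth bound follows from \eqref{eq:AG}, \eqref{eq:R} and \eqref{eq:dynkin}. Put $\bar f=f-\Pi(f)$. Since $c_1>c_2\ge0$, the equations $c_1\beta_\pm-c_2\beta_\mp=\bar f(\pm\infty)$ have a unique solution, which is nonzero under \eqref{eq:tail}. With $H=\beta_+H_++\beta_-H_-$, the bounded function $\bar f+\cA H$ vanishes at infinity.

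For $T/2<s\le3T/4$ we have $-\cA G_s=\bar f-\sP^k\bar f$, where $k=T-s+1\ge T/4$. By \eqref{eq:dynkin},
\[
 G_s-H-\lambda(G_s-H)=\sR(\bar f+\cA H)-\sR\sP^k\bar f.
\]
The first term on the right does not depend on $s$ or $T$. It is $o(\phi)$ at infinity, because $\sR1\le C\phi$ and $\sR\one_K$ is bounded for compact $K$. Split the second term at distance $M\br z$ from the origin. By \eqref{eq:R} and \eqref{eq:mixing},
\[
 |\sR\sP^k\bar f(z)|\le C\phi(z)\{M^2\phi(z)/k+\eps_k+M^{-1/2}\}.
\]
Choose $M$ large and then $C_\eps$ large. Finally, $|\lambda(G_s-H)-G_s(0)|\le C$ by the growth bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regularity}}
Let $\sQ$ be convolution with $q$. We treat $\cA$ as a perturbation of $\sQ-I$, using the localization and absorption familiar from interior elliptic estimates.

\textbf{Smoothing.} Put $n_r=\lceil\phi(r)\rceil$, so that $n_1=1$. We claim that
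\begin{equation}\label{eq:smoothing}
 \|(\sQ^{n_r}h)^{(j)}\|_\infty\le Cr^{-j}\|h\|_\infty\qquad(r\ge1,\ j=0,1,2).
\end{equation}
A sum of $n$ increments is conditionally Gaussian with a random variance $\Sigma_n$, and $\E\Sigma_1^{-1}<\infty$. For $j=1,2$ and $n=n_r$, the left side of \eqref{eq:smoothing} is thus at most $C\|h\|_\infty\E\Sigma_n^{-j/2}$, where
\[
 \E\Sigma_n^{-j/2}=C_j\int_0^\infty\omega^{j-1}\widehat q(\omega)^n\dd\omega.
\]
The characteristic function $\widehat q$ is positive and decreasing on $[0,\infty)$. For $1/r\le\omega\le1$, \eqref{eq:q} gives $1-\widehat q(\omega)\ge c/\phi(1/\omega)\ge cr\omega/\phi(r)$, so $\widehat q(\omega)^n\le e^{-cr\omega}$. For $\omega>1$ we have $\widehat q(\omega)^n\le\widehat q(1)^{r-1}\widehat q(\omega)$. Integration proves \eqref{eq:smoothing}.

\textbf{Localization.} Let $U=G_s-G_s(0)$, so $|U|\le C\phi$. Define
\[
 \Theta(z)=\frac1{\br z}\int_{|\xi|\le\br z}|\xi\,D_\xi U(z)|\,q\dd\xi,\qquad
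 M=\sup_z\frac{\Theta(z)}{\Lambda_{\br z}}.
\]
Since $U$ is bounded for each $T$, $M$ is finite. Take a smooth cutoff $\chi$, equal to one on $[-4x,4x]$ and zero outside $[-8x,8x]$, with $|\chi^{(j)}|\le Cx^{-j}$ for $j\le2$. Put $W=\chi U$, so $\|W\|_\infty\le C\phi(x)$. We claim that
\begin{equation}\label{eq:B}
 B_x:=\|(\sQ-I)W\|_\infty\le C(1+M)\Lambda_x.
\end{equation}
Increments $|\xi|>x$ contribute at most $C$ by \eqref{eq:q}. The others contribute only if $|z|\le9x$. There we write
\[
 D_\xi W=\chi aD_\xi U+U D_\xi\chi+\{\chi(1-a)+D_\xi\chi\}D_\xi U
\]
and integrate against $q$ over $|\xi|\le x$. The first term gives $\chi\cA U+\mathcal O(1)=\mathcal O(1)$, by \eqref{eq:q}, \eqref{eq:far} and \eqref{eq:AG}. The second gives $\mathcal O(1)$, by the symmetry of $q$, Taylor's formula and \eqref{eq:q}. The factor in braces is at most $C\min(1,|\xi|/\br z)$ in modulus. The third term therefore contributes at most $C\Theta(z)+C\int_{|\xi|\le x}\phi q$. This proves \eqref{eq:B}.

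For $r\in\D$ with $r<x$, set
\[
 W_0=(I-\sQ)W,\qquad W_r=(\sQ^{n_r}-\sQ^{n_{2r}})W,\qquad W_x=\sQ^{n_x}W.
\]
These pieces sum to $W$. As $\|(I-\sQ^n)W\|_\infty\le nB_x$, \eqref{eq:smoothing} gives $\|W_r^{(j)}\|_\infty\le CB_x\phi(r)r^{-j}$ for $1\le r<x$. It also gives $\|W_x^{(j)}\|_\infty\le C\phi(x)x^{-j}$. Thus \eqref{eq:pieces} follows once we show $M\le C$.

\textbf{Absorption.} Given $z$, take $x\in\D$ with $x/2<\br z\le x$. Stopping the decomposition at a dyadic $R\le x$ gives, for $|\xi|\le x$,
\[
 |D_\xi U(z)|\le CB_x\Bigl\{1+\sum_{r\in\D,\,r<R}\phi(r)\min(1,|\xi|/r)\Bigr\}+C\phi(x)|\xi|/R.
\]
For $|\xi|\ge r$ we have $\phi(r)q(\xi)\le Cr/\xi^2$, because $\alpha\ge1$. With \eqref{eq:q}, this yields
\[
 \phi(r)\int_{|\xi|\le x}|\xi|\min(1,|\xi|/r)\,q\dd\xi\le Cr\log(ex/r).
\]
Likewise $\int_{|\xi|\le x}|\xi|q\le C\log(ex)$. Summing over $r$,
\[
 \Theta(z)\le CB_x(R/x)\log(ex/R)+Cx/R.
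\]
Take $R=\eps x$, where $\eps$ is a small fixed power of two. By \eqref{eq:B}, $\Theta(z)/\Lambda_{\br z}\le(1+M)/2+C$ for $x\ge1/\eps$. For $x<1/\eps$, the growth bound gives $\Theta(z)\le C$. Since $M$ is finite, it follows that $M\le C$.

\textbf{Local variation.} Let $\mathsf p(z,y)=q(y-z)a(z,y-z)$. It is Lipschitz in $z$, with $|\partial_z\mathsf p(z,y)|\le a(z,y-z)\widetilde q(y-z)$, where $\widetilde q=|q'|+Cq$ is integrable. For bounded $h$,
\[
 \sP h(z)-\sP h(z')=\{1-\bar a(z')\}\{h(z)-h(z')\}
 +\int\{h(y)-h(z)\}\{\mathsf p(z,y)-\mathsf p(z',y)\}\dd y.
\]
Hence, on a unit interval $I\subset[-4x,4x]$,
\[
 V_I(\sP h)\le(1-c)V_I(h)+\sup_{z,z'\in I}\int|h(y)-h(z)|\,a(z',y-z')\widetilde q(y-z')\dd y.
\]
For $h=G_{s+1}$, the supremum is at most $Cx^\alpha$ by \eqref{eq:far} and the growth bound. If $\eta>2$, then \eqref{eq:pieces} gives $|h(y)-h(z)|\le C(\br y+\br z)(1+|y-z|)$, and $\widetilde q$ has a finite second moment. The supremum is then at most $Cx$.

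Backward induction in \eqref{eq:G} now bounds $V_I(G_s)$ as claimed. Finally, $W_0=U-\sQ W$ on $I$. The derivative of $\sQ W=S_x$ is at most $Cx^\alpha$ by \eqref{eq:smoothing}, and at most $Cx$ by \eqref{eq:S} if $\eta>2$. \qed

\section{Proofs of the upper bounds}
For an integrand depending on the old array, put $\|g\|_{\cV}=\{\E\cV(g)\}^{1/2}$. This seminorm is at most $(\Gamma N\E\|g\|_2^2)^{1/2}$, so it is countably subadditive over the partitions used below. Since $T\le2L$, \eqref{eq:innovation} gives
\begin{equation}\label{eq:reduce}
 \MSE\le\frac2{N^2L}\max_s\|g_s\|_{\cV}^2.
\end{equation}

\subsection{A localized variance bound}
The next lemma adapts the cell-averaging argument of \citet{DDPZ26}, whose exponent goes back to \citet{HW15}, to a small box.

\begin{lemma}[Box bound]\label{lem:box}
Let $g$ vanish outside an axis-parallel box of volume $n/N$, with $|g|\le\delta$. Suppose its variation along every segment of the box parallel to axis $r$ is at most $K_r\delta$, where $K_r\ge1$. With $K=K_1K_2K_3$,
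\[
 \cV(g)^{1/2}\le C\delta\,n^{1/\gamma}K^{1/2-1/\gamma}\qquad(2\le\gamma\le3).
\]
If the box depends on the old array and $\delta,K$ do not, the same bound holds for $\|g\|_{\cV}$ with $\E n$ in place of $n$.
\end{lemma}
\begin{proof}
If $n\le b^tK$, use $\cV(g)\le\Gamma\delta^2n$. Otherwise put $\theta=(b^tK/n)^{1/3}<1$. Let $l_r$ be the side lengths of the box, and let $h_r$ be the smallest power of $1/b$ that is at least $\theta l_r/K_r$. Then $h_1h_2h_3\ge b^{t-m}$, so the average of $g$ over elementary cells with these sides is integrated exactly.

Averaging in direction $r$ changes $g$ by a squared $L^2$ distance of at most
\[
 2\delta\cdot(K_r+2)\delta\cdot h_r\cdot\frac n{Nl_r}\le C\delta^2\theta n/N.
\]
The three averages are contractions, so $\cV(g)\le C\delta^2\theta n$. Now use $\theta\le\theta^{3(1-2/\gamma)}$. The last assertion is Jensen's inequality.
\end{proof}

The maps $Z(v)$ and $\xi(u)$ are monotone, so variations may be computed in $(z,\xi,w)$. The condition $w\le a(z,\xi)$ is a quadratic inequality in each of $z$ and $\xi$. Its indicator therefore has variation at most two along every coordinate line, and multiplying by it changes each $K_r$ by a bounded factor.

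\subsection{Proof of Theorem~\ref{thm:exponent}(i)}\label{app:general}
Put $I_1=(-2,2)$ and $I_y=\{y\le|z|<2y\}$ for the other $y\in\D$. Split $g_s$ according to $(z,\xi)\in I_y\times I_\rho$ with $y,\rho\in\D$, treating the at most four rectangles of each set separately. Let $x=\max(y,\rho)$, so that $|z|,|z+\xi|\le4x$. With $\eta'=\min(\eta,6)$, we have $q(I_\rho)\le C\rho^{-\eta'}$.

Lemma~\ref{lem:counts} gives $\Pi_{s-1}(I_y)\le Cy^{-\nu}$, and \eqref{eq:a} gives $a\le C(y/x)^{\nu+1}$ on $I_y\times I_\rho$. Each part of $g_s$ is thus supported in a box with
\[
 \E n\le CNx^{-\nu}\rho^{-\eta'}.
\]
Split $G_s$ by Lemma~\ref{lem:regularity} at scale $x$. For the piece $W_r$ with $r\ge1$, \eqref{eq:pieces} allows
\[
 \delta=C\Lambda_xr^\alpha\min(1,\rho/r),\qquad K_1=Cx/r,\qquad K_2=C\max(1,\rho/r).
\]
For $W_0$ we may take $\delta=C\Lambda_x$, $K_1=Cx^{1+\alpha}$ and $K_2=C\rho x^\alpha$. In all cases $K_3=C$, and
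\[
 \delta K^{1/6}\le C\Lambda_x(x\rho)^{\alpha/2}.
\]
For $W_0$ this holds because $(1+2\alpha)/6\le\alpha/2$. For $W_r$, the left side increases in $r$ up to $r=\rho$ and is a power of $r$ thereafter. Its values at $r=\rho$ and $r=x$ are $C\Lambda_x\rho^\alpha(x/\rho)^{1/6}$ and $C\Lambda_x\rho^\alpha(x/\rho)^{\alpha-1}$, and both $1/6$ and $\alpha-1$ are at most $\alpha/2$.

By Lemma~\ref{lem:box}, each piece has seminorm at most
\begin{equation}\label{eq:piece-bound}
 CN^{1/\gamma}\Lambda_x\,x^{\alpha/2-\nu/\gamma}\rho^{\alpha/2-\eta'/\gamma}.
\end{equation}
Since $\gamma<\kappa$ and $\gamma\le3$, both $\alpha/2-\nu/\gamma$ and $\alpha-(\nu+\eta')/\gamma$ are negative. Checking $\rho=1$ and $\rho=x$, we see that \eqref{eq:piece-bound} is at most $CN^{1/\gamma}x^{-\eps}$ for some $\eps>0$. There are $\mathcal O(\log^2(ex))$ pieces for each $x\in\D$. Hence $\|g_s\|_{\cV}\le C_\gamma N^{1/\gamma}$, and \eqref{eq:reduce} completes the proof. \qed

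\subsection{The upper bounds in Theorems~\ref{thm:criterion} and~\ref{thm:gaussian}}\label{app:refined}
Under \eqref{eq:criterion}, either $\kappa>3$, which is covered by taking $\gamma=3$ above, or $\nu=3<\eta$. We treat the latter case together with the Gaussian case. In both,
\begin{equation}\label{eq:range}
 2<\nu<\eta,\qquad\eta'>3,\qquad\nu+\eta'>6.
\end{equation}
We separate from $g_s$ its linear part
\[
 g^{\rm lin}=\sum_{y\in\D}\varphi_y(v)\xi(u),\qquad
 \varphi_y(v)=S_y'(Z(v))\,\one\{Z(v)\in I_y\}.
\]

\textbf{The remainder.} We show that
\begin{equation}\label{eq:remainder}
 \|g_s-g^{\rm lin}\|_{\cV}\le CN^{1/3}.
\end{equation}
First consider $I_y\times I_\rho$ with $\rho>y$. By \eqref{eq:piece-bound} with $\gamma=3$ and $x=\rho$, the contribution of $g_s$ is at most $CN^{1/3}\rho^{2-(\nu+\eta')/3}\log(e\rho)$. By \eqref{eq:S} and Lemma~\ref{lem:box}, that of $g^{\rm lin}$ is at most $CN^{1/3}y^{1-\nu/3}\rho^{1-\eta'/3}\log(ey)$. Both sum to $\mathcal O(N^{1/3})$ over $\rho>y$, by \eqref{eq:range}.

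For $\rho\le y=x$, write
\[
 g_s-g^{\rm lin}=\{D_\xi G_s(z)-S_x'(z)\xi\}\one\{w\le a\}-S_x'(z)\xi\,\one\{w>a\}.
\]
By Lemma~\ref{lem:regularity} and \eqref{eq:S}, the expression in braces is at most $C\rho^2\log(ex)$ in modulus. Its variation is at most $Cx^2\log(ex)$ in $z$ and $Cx\rho$ in $\xi$. By \eqref{eq:a}, the second term is confined to a $w$-interval of length $C\rho/x$. Lemma~\ref{lem:box} thus applies to the two terms with
\[
\begin{aligned}
 \delta&=C\rho^2\log(ex),&K&=C(x/\rho)^3,&\E n&\le CNx^{-\nu}\rho^{-\eta'},\\
 \delta&=Cx\rho,&K&=C\log(ex),&\E n&\le CNx^{-\nu-1}\rho^{1-\eta'},
\end{aligned}
\]
respectively. Each term has seminorm at most $CN^{1/3}x^{(2-\nu)/3}\rho^{(4-\eta')/3}\log(ex)$. By \eqref{eq:range}, summing over $\rho\le x$ proves \eqref{eq:remainder}.

\textbf{The linear part.} With $1/\infty=0$, the quantile function satisfies $\xi'(u)\le C\min(u,1-u)^{-1-1/\eta}$. Take elementary intervals of length $h=b^{-l}$. On the $i$th interval from either end, the squared $L^2$ distance of $\xi$ from its mean is at most $Ch^{1-2/\eta}i^{-2}$. For $i=1$ this follows by integrating the derivative bound, using $\eta>2$. Hence
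\begin{equation}\label{eq:quantile}
 \sum_{l'>l}\|\Delta_{l'}\xi\|_2^2\le Cb^{-l(1-2/\eta)}.
\end{equation}

Let $\widehat n_x$ be the number of old particles in $I_x$. For $k\ge1$, any $h$ on $[0,1)$ satisfies $\|\Delta_kh\|_2^2\le Cb^{-k}\|h\|_\infty V_{[0,1)}(h)$. The part of $\varphi_x$ coming from $W_r'$ has supremum at most $Cr$ and variation at most $Cx$. Summing the norms over $r$ gives $\|\Delta_k\varphi_x\|_2\le Cxb^{-k/2}$, which also holds for $k=0$. In addition, $\|\Delta_k\varphi_x\|_2^2\le b^k\|\varphi_x\|_1^2$. Therefore
\[
 b^k\|\Delta_k\varphi_x\|_2^2\le Cx^2\min\{1,(b^{k-m}\widehat n_x)^2\},
\]
and $\Delta_k\varphi_x=0$ for $k>m$. By \eqref{eq:owen}, \eqref{eq:gain} and \eqref{eq:quantile}, with $i=m-k$,
\[
 \cV(\varphi_x\xi)\le Cx^2\sum_{i\ge0}b^{2i/\eta}\min(1,b^{-2i}\widehat n_x^2)
 \le\begin{cases}Cx^2\,\widehat n_x^{2/\eta},&\eta<\infty,\\ Cx^2\log(1+\widehat n_x),&\eta=\infty.\end{cases}
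\]

Put $\bar n_x=\E\widehat n_x\le CNx^{-\nu}$. For finite $\eta$, Jensen's inequality and the integrality of $\widehat n_x$ give
\[
 \|g^{\rm lin}\|_{\cV}\le C\sum_{x\in\D}x\min(\bar n_x^{1/\eta},\bar n_x^{1/2})\le CN^{1/\nu}.
\]
The last step uses $2<\nu<\eta$, so that the bounds on the terms decrease geometrically on both sides of $x=N^{1/\nu}$. For Gaussian increments,
\[
 \|g^{\rm lin}\|_{\cV}\le C\sum_{x\in\D}x\sqrt{\log(1+\bar n_x)}\le C\min(N^{1/\nu},\sqrt T\log N).
\]
The first bound in the minimum follows as before. For the second, use $\bar n_x\le N$ for $x\le C\sqrt{T\log N}$. For larger $x$, Lemma~\ref{lem:counts} gives $\bar n_x\le e^{-cx^2/T}$. Together with \eqref{eq:remainder} and \eqref{eq:reduce}, these estimates prove both upper bounds. \qed

\section{Proofs of the lower bounds}
Assume \eqref{eq:tail}. Reflecting the line corresponds to reflecting $v$ and $u$, which preserves the law of the scrambled points. After reflecting and changing the sign of $f$ if necessary, we may suppose $\beta:=\beta_+>0$.

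Fix $T/2<s\le3T/4$. Call $x\in\D$ \emph{active} if $x\ge x_*$ and $T\ge C_*\phi(x)$. Here $x_*\in\D$ and $C_*$ are large constants. They are chosen so that Lemma~\ref{lem:profile} holds on $[x,5x]$ with the small fixed errors needed below, and so that, by Lemma~\ref{lem:counts},
\begin{equation}\label{eq:density}
 c_0x^{-\nu-1}|B|\le\Pi_{s-1}(B)\le C_0x^{-\nu-1}|B|\qquad\text{for }B\subset I:=[x,2x).
\end{equation}
The constants $c_0,C_0$ do not change when $x_*$ and $C_*$ are increased. We write $n_*$ for a further large constant.

\subsection{Noise from the acceptance decision}
\begin{lemma}[Acceptance noise]\label{lem:acceptance}
Let $\mathcal S$ be a set of active scales with $n(x):=Nx^{-\nu}q([2x,3x])\ge n_*$. If $\eta=\infty$, suppose $\mathcal S=\{x_*\}$. Then
\[
 \E\cV(g_s)\ge c\sum_{x\in\mathcal S}\phi(x)^2n(x)^{2/3}.
\]
\end{lemma}
\begin{proof}
Fix $x\in\mathcal S$. Put $J=[2x,3x]$, $p_1=x^{-\nu}$, $p_2=q(J)$ and $\theta=n(x)^{-1/3}$. For $(z,\xi)\in I\times J$,
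\begin{equation}\label{eq:local}
 D_\xi G_s(z)\asymp\phi(x),\qquad \partial_za\asymp1/x,\qquad-\partial_ua\asymp1/p_2.
\end{equation}
The first relation follows from Lemma~\ref{lem:profile} and $\phi(3x)\ge\frac32\phi(2x)$. The others follow by differentiating $a$ and using $q\asymp p_2/x$ on $J$. That comparison is uniform in $x$ for finite $\eta$, and $x$ is fixed otherwise.

\textbf{Choice of levels.} Let $\eps\in(0,1)$ be a small constant. Let $h_1=b^{-j_1}$, $h_2=b^{-j_2}$ and $b^{-j_3}$ be the largest powers of $1/b$ not exceeding $\theta p_1$, $\theta p_2$ and $\eps\theta$. Their product is at most $1/N$. At most $b^tN$ ordered pairs of net points therefore satisfy $d_r\ge j_r$ for all three $r$. Consequently there is an integer $l\in[j_3,j_3+2b^t)$ such that
\begin{equation}\label{eq:pairs}
 \#\{(i,i'):d_1\ge j_1,\ d_2\ge j_2,\ d_3=l\}\le N/2.
\end{equation}
Put $h_3=b^{-l}\asymp\eps\theta$. Let $\mathcal D$ be the union of the elementary $h_1\times h_2$ cells $\cC$ contained in $\{Z(v)\in I\}\times\{\xi(u)\in J\}$. Define
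\[
 F=\one_{\mathcal D}\Delta^w_{l+1}g_s=\one_{\mathcal D}\,D_\xi G_s(z)\,\psi_{a(z,\xi)}(w),
 \qquad\psi_a=\Delta_{l+1}\one_{[0,a]}.
\]
The function $\psi_a$ is supported in the elementary interval of length $h_3$ containing $a$. It is nonincreasing there, has mean zero and is bounded by one. Chebyshev's integral inequality gives $\int\psi_a\psi_{a'}\ge0$ for all $a,a'$. If $a$ lies in the middle half of its interval, then $\psi_a\ge1/4$ on the first of the $b$ subintervals, so $\|\psi_a\|_2^2\ge h_3/(16b)$.

For small $\theta$, the $v$-side of $\mathcal D$ has expected length at least $c_0p_1-2h_1\ge cp_1$, and its $u$-side has length at least $p_2/2$. For each $v$, \eqref{eq:local} shows that $a$ lies in a middle half on a fixed fraction of this $u$-side. Hence
\begin{equation}\label{eq:energy}
 \E\|F\|_2^2\ge c\,\phi(x)^2p_1p_2h_3.
\end{equation}

\textbf{Variance within a cell.} We claim that
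\begin{equation}\label{eq:cell}
 \cV(\one_{\cC}F)\ge\tfrac N2\|\one_{\cC}F\|_2^2.
\end{equation}
The integrand has mean zero. Expand the variance over ordered pairs of points. The diagonal contributes $N\|\one_{\cC}F\|_2^2$. A pair with $d_1<j_1$ or $d_2<j_2$ cannot lie in one cell and contributes zero.

For the other pairs, condition on the first two coordinates. If $d_3<l$, the digits in position $l+1$ are independent and uniform, so the contribution is zero. If $d_3>l$, it is nonnegative, because $D_\xi G_s>0$ and $\int\psi_a\psi_{a'}\ge0$. Each pair with $d_3=l$ contributes at least $-\|\one_{\cC}F\|_2^2$ by Cauchy--Schwarz. Now \eqref{eq:pairs} proves \eqref{eq:cell}.

\textbf{Removing the coarse components.} Put $\widetilde F=(I-E^v_{j_1})(I-E^u_{j_2})F$, so that
\[
 \|F-\widetilde F\|_2\le\|E^v_{j_1}F\|_2+\|E^u_{j_2}F\|_2.
\]
For fixed $(v,w)$, \eqref{eq:local} confines the support of $F$ to a $u$-set of measure at most $Ch_3p_2\le C\eps h_2$. Cauchy--Schwarz gives $\|E^u_{j_2}F\|_2^2\le C\eps\|F\|_2^2$.

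For fixed $(u,w)$, $F$ vanishes unless $Z(v)$ lies in a deterministic interval $I'\subset I$ of length at most $Ch_3x$. By Lemma~\ref{lem:counts} and \eqref{eq:density},
\[
 \E\int|E^v_{j_1}F|^2\dd v\le\frac{C\phi(x)^2}{h_1}\E\,\widehat\Pi_{s-1}(I')^2
 \le C\phi(x)^2p_1h_3\,\frac{p_1h_3+1/N}{h_1}.
\]
The last fraction is at most $C(\eps+\theta^2)$, since $Np_1\ge\theta^{-3}$. Integrating over $(u,w)$ and using \eqref{eq:energy}, we obtain
\[
 \E\|F-\widetilde F\|_2^2\le C(\eps+\theta^2)\E\|F\|_2^2,
\]
with $C$ independent of $\eps$. Apply the triangle inequality to the seminorm $\{\E\sum_{\cC}\cV(\one_{\cC}\,\cdot)\}^{1/2}$, using \eqref{eq:cell} and \eqref{eq:gain}. For small $\eps$ and large $n_*$,
\begin{equation}\label{eq:one-scale}
 \E\sum_{\cC}\cV(\one_{\cC}\widetilde F)\ge\tfrac N4\E\|F\|_2^2\ge c\,\phi(x)^2n(x)^{2/3}.
\end{equation}

\textbf{Summation.} The component $\Delta_{\bm k}(\one_{\cC}\widetilde F)$ equals $\one_{\cC}\Delta_{\bm k}g_s$ if $k_1>j_1$, $k_2>j_2$ and $k_3=l+1$. Otherwise it is zero. The cells are disjoint, including those belonging to different $x$. Since all $\Gamma_{\bm k}\ge0$, \eqref{eq:owen} shows that $\cV(g_s)$ is at least the sum of $\cV(\one_{\cC}\widetilde F)$ over all scales and cells. Summing \eqref{eq:one-scale} completes the proof.
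\end{proof}

\subsection{Noise from the outer particles}
\begin{lemma}[Proposal noise]\label{lem:proposal}
Let $\eta>2$, and let $x\ge(\log N)^3$ be active with $n:=Nx^{-\nu}\ge n_*$. If $\eta<\infty$, suppose also $n\le2^\nu n_*$. Then $\E\cV(g_s)\ge cx^2/\log n$ for sufficiently large $N$.
\end{lemma}
\begin{proof}
\textbf{A positive gain.} Let $b^{-j_0}$ be the largest power of $1/b$ not exceeding $c_0x^{-\nu}/4$, and let $l_0=m-j_0$. For large $n_*$ we have $l_0\ge2$. Sum the formula for $\Gamma_{\bm k}$ over $\bm k=(j_0+i,l_0+i,0)$ with $1\le i\le b^t$.

Each diagonal pair contributes $b^t/N$. Another pair contributes only if $d_1\ge j_0$ and $d_2\ge l_0$, and each point has at most $b^t-1$ such partners. For such a pair at most one term is negative, so its total is at least $-1/N$. The gains therefore sum to at least one. Hence there are deterministic $j\ge j_0$ and $l\ge2$ with
\begin{equation}\label{eq:positive-gain}
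 \Gamma_{(j+1,l+1,0)}\ge b^{-t},\qquad h:=b^{-j}\asymp x^{-\nu},\qquad b^l\asymp n.
\end{equation}

\textbf{Spread of the particles.} Divide $I$ into $M$ equal intervals, where $M$ is a constant so large that $4C_0x^{-\nu}/M<h/2$. By Lemma~\ref{lem:counts}, \eqref{eq:density} and Chebyshev's inequality, for large $n_*$ the following event has probability at least $1/2$: each of these intervals has empirical mass between $c_0x^{-\nu}/(2M)$ and $2C_0x^{-\nu}/M$.

On this event, $\{Z\in I\}$ has length at least $2h$, so it contains an elementary interval $B$ of length $h$. Moreover,
\begin{equation}\label{eq:spread}
 Z(v')-Z(v)\ge x/M\qquad\text{if }v,v'\in B\text{ and }v'-v\ge h/2.
\end{equation}
Otherwise two adjacent subintervals would carry mass at least $h/2$.

\textbf{The slope.} Use Lemma~\ref{lem:profile} with error $\eps$, taking $x_*$ so large that $\eps x^2\ge1$. On $[x,3x]$, $S_x(z)-\beta z^2$ is then constant up to an error of at most $C\eps x^2$. By \eqref{eq:pieces}, for $|z-z'|\le\sqrt\eps\,x$,
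\[
 |S_x'(z)-S_x'(z')|\le C\sum_{r\in\D,\,r\le x}\min(r,\sqrt\eps\,x)\le Cx\sqrt\eps\log(e/\eps).
\]
A difference quotient with step $\sqrt\eps\,x$ now gives $|S_x'(z)-2\beta z|\le Cx\sqrt\eps\log(e/\eps)$ on $I$. Fix $\eps$ so that this is at most $\beta x/(2M)$. For $v,v'$ as in \eqref{eq:spread},
\begin{equation}\label{eq:slope}
 S_x'(Z(v'))-S_x'(Z(v))\ge\beta x/M.
\end{equation}

\textbf{A large Haar coefficient.} Let $B'=[1-2b^{-l},1-b^{-l})$. For $u,u'\in B'$,
\begin{equation}\label{eq:xi}
 0\le\xi(u)\le C\sqrt{\log n},\qquad
 \xi(u')-\xi(u)\ge c/\sqrt{\log n}\quad\text{if }u'-u\ge b^{-l}/2.
\end{equation}
For finite $\eta$ this holds because $l$ is bounded. For Gaussian increments it follows from the normal tail bound and Mills' ratio, which gives $\xi'(u)\ge c/\{(1-u)\br{\xi(u)}\}$.

On $B\times B'$, \eqref{eq:pieces}, \eqref{eq:S} and \eqref{eq:a} give
\[
 \int_0^1g_s\dd w=a\,D_\xi G_s(z)=S_x'(z)\xi+\mathcal O\bigl(\log n\,\log(ex)\bigr).
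\]
Let $\psi_B$ be the indicator of the last of the $b$ subintervals of $B$ minus that of the first, and define $\psi_{B'}$ in the same way. The product $\psi=\psi_B(v)\psi_{B'}(u)$ lies in the range of $\Delta_{(j+1,l+1,0)}$, and $\|\psi\|_2^2=4b^{-j-l-2}$. Pair each point of a first subinterval with its translate in the last. By \eqref{eq:slope} and \eqref{eq:xi},
\[
 \int g_s\psi\ge b^{-j-l-2}\Bigl\{\frac{cx}{\sqrt{\log n}}-C\log n\,\log(ex)\Bigr\}.
\]
Since $n\le N$ and $(\log N)^3\le x\le N$, the second term in braces is negligible for large $N$. On an event of probability at least $1/2$ we thus have
\[
 \|\Delta_{(j+1,l+1,0)}g_s\|_2^2\ge c\,b^{-j-l}x^2/\log n.
\]
As $b^{j+l}\asymp N$, \eqref{eq:owen} and \eqref{eq:positive-gain} finish the proof.
\end{proof}

\subsection{Completion of the proofs}\label{app:finish}
For $T\ge8$, at least $T/8$ steps satisfy $T/2<s\le3T/4$. By \eqref{eq:innovation}, a bound $\E\cV(g_s)\ge A$ for these steps implies $\MSE\ge cA/(N^2L)$. Lemma~\ref{lem:acceptance} with $\mathcal S=\{x_*\}$ gives $A=cN^{2/3}$ whenever $\min(N,T)$ is large. This proves the terms $N^{-4/3}L^{-1}$.

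\textbf{Theorem~\ref{thm:exponent}(ii).} If $\eta\le\nu$, take the largest $x\in\D$ with $n(x)\ge n_*$ in Lemma~\ref{lem:acceptance}. Then $x\asymp N^{1/(\nu+\eta)}$, and $x$ is active because $\phi(x)\le CN^{1/\kappa}=o(T)$. We obtain $A=c\phi(x)^2$. This has order $N^{2/\kappa}$, divided by $(\log N)^2$ if $\eta=2$.

If $\eta>\nu$, then $\eta>2$ and $\kappa=\nu$. Take the largest $x\in\D$ with $Nx^{-\nu}\ge n_*$. It is again active, and Lemma~\ref{lem:proposal} gives $A=cN^{2/\nu}$.

\textbf{Theorem~\ref{thm:criterion}.} If \eqref{eq:criterion} fails, then either $\kappa<3$ or $\nu+\eta=3\alpha$. Theorem~\ref{thm:exponent}(ii) covers the first case. In the second, the exclusion of $(4,2)$ gives $\eta\ne2$, so $\phi(x)^2n(x)^{2/3}\asymp N^{2/3}$. Apply Lemma~\ref{lem:acceptance} to all dyadic $x$ between $x_*$ and $cN^{1/(\nu+\eta)}$. This gives $A=cN^{2/3}\log N$.

\textbf{Theorem~\ref{thm:gaussian}.} If $L\le N^{2/3}$, the term $N^{-4/3}L^{-1}$ dominates the claimed lower bound. Otherwise take the largest $x\in\D$ with $C_*x^2\le T$ and $Nx^{-\nu}\ge n_*$. For large $N$, it is active and exceeds $(\log N)^3$. By maximality, either $x^2\asymp T$ or $Nx^{-\nu}\asymp1$. Lemma~\ref{lem:proposal} gives $A=cT/\log N$ in the first case and $A=cN^{2/\nu}$ in the second. Either bound implies the remaining term. \qed

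\end{document}
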